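\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Levenberg-Marquardt methods with low-rank projections and the
matrix-vector complexity of equations over the spectrahedron}
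\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems of equations over the spectrahedron that satisfy a
constrained error bound with condition number $\kappa$ and whose solutions have
rank at most $r$. We first propose a randomized Levenberg-Marquardt method with
low-rank inexact projections. Given $r$ and the constants of the problem, it
reaches accuracy $\epsilon$, with high probability, after
$\widetilde O(r\kappa^2+r\kappa\log(1/\epsilon))$ matrix-vector products with the
Jacobian. No eigenvalue gap, strict complementarity or uniqueness is assumed.
The result is local for maps with a Lipschitz Jacobian, and global for affine
maps with a global error bound. We then prove that, for $\kappa\ge30$,
$\epsilon\le(r\kappa)^{-2}$ and suitable dimensions, every randomized algorithm
needs this many products up to logarithmic factors, even on affine systems. Thus
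low-rank methods can attain the accelerated linear rate, at an additive cost of
about $r\kappa^2$ products that cannot be avoided.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\text{find }X\in\Sn:\quad F(X)=0,\qquad
X\in C:=\{X\in\Sn: X\succeq0,\ \tr X=1\},
\end{equation}
where $F$ takes values in $\R^m$ and is continuously differentiable near the
spectrahedron $C$. The solution set is denoted by $C^*$.

Levenberg-Marquardt methods suit constrained systems because an error bound can
replace the regularity of the Jacobian \cite{YF,KYF,BFHRS}. Their projected
variants need a projection in each iteration, which for \eqref{prob} means a full
spectral decomposition. Gon\c calves, Gon\c calves and Oliveira \cite{GGO}
allowed the projections to be inexact. On the spectrahedron they computed them
from a few leading eigenvectors, and they observed large savings on problems with
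a low-rank solution. Their analysis bounds neither the number of eigenvectors nor
the work needed to obtain them. It also uses an error bound on a full
neighborhood of a solution, which forces all nearby zeros of $F$ to lie in $C$.

This raises the question of what it really costs to solve \eqref{prob} without
spectral decompositions of large matrices. As in \cite{YTFUC}, we let an
algorithm access a Jacobian $\cA=F'(X)$ through the two operations
\begin{equation}\label{products}
u\mapsto \cA(uu^T)\in\R^m,\qquad (y,v)\mapsto(\cA^*y)\,v\in\R^n ,
\end{equation}
each of which is called a \emph{product}. All eigenvector computations with the
Jacobian must be paid for in products.

Suppose that near a solution the Jacobian is Lipschitz and has norm at most $L$,
that $\omega\dist(X,C^*)\le\|F(X)\|$ for \emph{feasible} $X$, and that the
solutions have rank at most $r$. Put $\kappa=L/\omega$. We show that the number
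of products needed to come within distance $\epsilon$ of $C^*$ is
\begin{equation}\label{answer}
r\kappa^2+r\kappa\log(1/\epsilon)
\end{equation}
up to logarithmic factors, in the following sense.

Theorem~\ref{thm:upper} gives a randomized method that attains \eqref{answer}
locally, up to a factor $O(\log^3(2\kappa)\log(n\kappa\log(1/\epsilon)))$. The
method takes $r$ and the constants in the assumptions as input. Its iterates are
feasible and have rank at most $r$, and it evaluates $F$ and $F'$ at only
$O(\log\log(1/\epsilon))$ points. The count does not depend on the eigenvalues of
the solutions, which need not be isolated. Moreover, $L$ only has to bound the
Jacobian on matrices of rank $O(r\kappa^2\log^3(2\kappa))$. For affine maps with
a global error bound, the result is global.

Theorem~\ref{thm:lower} shows that, for $\kappa\ge30$ and
$\epsilon\le(r\kappa)^{-2}$, no randomized algorithm can do better than
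\eqref{answer} by more than a power of $\log(r\kappa)$. The hard systems are
affine, have a unique solution, and have dimensions polynomial in
$r\kappa\log(1/\epsilon)$. The algorithm may perform arbitrary computations
between products.

The closest upper bounds concern smooth convex minimization, where the condition
number corresponds to $\kappa^2$. The block Frank-Wolfe method of Allen-Zhu,
Hazan, Hu and Li \cite{AHHL}, which is the projection solver in \cite{GGO}, uses
$O(\kappa^2\log(1/\epsilon))$ partial decompositions of rank $r$. The cost of
each depends polynomially on $1/\epsilon$ or on the smallest nonzero singular
value of the solution. Other Frank-Wolfe-type methods with linear rates appear in
\cite{DFXY,G26a,QWZ}; the one in \cite{G26a} does not need strict
complementarity. Locally accelerated rates with low-rank projections are known
under strict complementarity \cite{G19}, but this condition fails for $\|F\|^2$
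at a singular solution because the gradient vanishes. Conditional gradient
sliding \cite{LZ} is accelerated, but it uses a number of eigenvectors that is
polynomial in $1/\epsilon$. These works cover objectives that we do not treat.
For \eqref{prob}, we know of no earlier method in which $\kappa^2$ is separated
from $\log(1/\epsilon)$.

The closest lower bound is due to Garber \cite{G26b}. He showed that about
$\kappa^2$ calls are necessary when an unknown polytope is accessed through a
weak proximal oracle. Here the feasible set is the spectrahedron and is known,
and the algorithm is restricted only by \eqref{products}. For linear systems with
one right-hand side, $\Omega(\kappa\log(1/\epsilon))$ products are necessary
\cite{DEM,Sh}.

Our two main contributions concern the term $r\kappa^2$. For the upper bound, we
combine the sliding technique of \cite{LZ} with the observation that the
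squared relative mass of the limit outside the range of the current iterate has
sum $O(r)$ over \emph{all} scales. For the lower bound, we plant a matrix of rank
$r$ in the kernel of a Gaussian operator. Its mean is hidden behind a chain of
links, and a low-rank algorithm loses a large factor of information at each link.
Chains are classical in oracle lower bounds \cite{NY}, and likelihood ratios of
adaptive Gaussian measurements have been used for matrix and tensor principal
component analysis \cite{SER,TPCA}. The lower bound for the second term of
\eqref{answer} adapts known techniques \cite{CDLLN,SER} and is included to
complete the picture.

\medskip\noindent
{\bf Outline of the paper:} Section~\ref{sec:method} introduces the low-rank
projections and the method, whose convergence and cost are analyzed in
Subsection~\ref{sec:conv}. The lower bounds are proved in
Section~\ref{sec:lower}. Section~\ref{sec:final} discusses the limits of the
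results.

\medskip\noindent
{\bf Notation:} $\Sn$ is the space of symmetric $n\times n$ matrices. The symbol
$\|\cdot\|$ stands for the Euclidean (Frobenius) norm, $\|\cdot\|_\op$ for the
operator norm and $\|\cdot\|_*$ for the nuclear norm. Closed balls are written
$B(X,R)$, and $P_S$ is the projection onto a closed convex set $S$. The
constants in $O(\cdot)$ are absolute.

\section{Levenberg-Marquardt method with low-rank projections}\label{sec:method}

We begin with the inexact projections. Fix an orthogonal projector $P$ of rank
$r$ on $\R^n$ and write $Z^\perp=(I-P)Z(I-P)$. The matrix $Z-Z^\perp$ has rank at
most $2r$ and is determined by $ZP$.

\begin{definition}\label{def:proj}
Let $\varepsilon,\rho>0$. A matrix $V$ is an $(\varepsilon,\rho)$--projection of
$Z\in\Sn$ if
\[
\langle Z-V,D-V\rangle\le\varepsilon\qquad
\text{for all $D\in\Sn$ with }\|D^\perp\|_*\le\rho .
\]
\end{definition}

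\begin{remark}
(i) This is the inequality that defines an inexact projection in \cite{GGO}, with
$C$ replaced by a cylinder over a small nuclear norm ball. We do not ask $V$ to
belong to the cylinder.
(ii) As a result, very rough eigenvectors will suffice. Given a symmetric matrix
$B$ of order at most $n$ and $p'\in(0,1/2]$, the Lanczos method with a random
start uses $O(\log(n/p'))$ multiplications by $B$ and returns, with probability
at least $1-p'$, a unit vector $v$ with
\begin{equation}\label{lanczos}
|v^TBv|\ge\tfrac34\|B\|_\op .
\end{equation}
This is the estimate of \cite{KW}, with relative error $1/8$, applied to the
matrices $\|B\|_\op I\pm B$, which have the same Krylov spaces as $B$.
\end{remark}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf CondG}$(Z,\varepsilon,\rho)$
\begin{description}
\item[Step 0.] Set $W=0$ and $\varrho=3\rho$.
\item[Step 1.] Set $B=Z^\perp-W$. Run the Lanczos method for $B$ on the range of
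$I-P$ to get $v$, and set $\lambda=v^TBv$.
\item[Step 2.] If $\frac12\varrho|\lambda|-\langle B,W\rangle\le\varepsilon$, or
if $W$ has been updated $\lceil2300\rho^2/\varepsilon\rceil$ times, {\bf return}
$V=Z-Z^\perp+W$.
\item[Step 3.] Replace $W$ by the point of the segment
$[W,\varrho\operatorname{sgn}(\lambda)vv^T]$ closest to $Z^\perp$, and go to
Step~1.
\end{description}
\end{minipage}}

\begin{proposition}\label{prop:condg}
If \eqref{lanczos} holds in every call, then CondG returns an
$(\varepsilon,\rho)$--projection of $Z$.
\end{proposition}
\begin{proof}
Suppose that the inequality in Step~2 holds. For $\|D^\perp\|_*\le\rho$,
\[
\langle Z-V,D-V\rangle=\langle B,D^\perp-W\rangle
\le\tfrac43\rho|\lambda|-\langle B,W\rangle\le\varepsilon .
\]
It remains to show that this inequality is met within the allowed number of
updates. Put $z=\|Z^\perp\|_\op$.

If $z\ge6\varrho$, the first update moves $W$ to the endpoint of the segment.
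Then $\langle B,W\rangle\ge\frac34\varrho z-\varrho^2$ and
$|\lambda|\le z+\varrho$, so the tested quantity is at most
$\frac32\varrho^2-\frac14\varrho z\le0$.

Let $z<6\varrho$. Put $h(W)=\frac12\|Z^\perp-W\|^2$, and let $e$ be the excess of
$h(W)$ over the minimum of $h$ on the nuclear norm ball of radius $\varrho$,
which contains $W$. Put $g=\varrho|\lambda|-\langle B,W\rangle$. Then
$g\le14\varrho^2$. When the test fails, we have
$g>\varepsilon+\frac12\varrho|\lambda|$, and convexity gives
$e\le g+\frac13\varrho|\lambda|\le2g$. The segment has length at most $2\varrho$,
so the step size $g/(14\varrho^2)$ decreases $h$ by at least
$g^2/(28\varrho^2)$. Hence $u=e+\varepsilon\le3g$ decreases by at least
$u^2/(252\varrho^2)$, and $1/u$ increases by at least $1/(252\varrho^2)$. Since
$1/u\le1/\varepsilon$, there are at most $2268\rho^2/\varepsilon$ updates.
\end{proof}

The input of the method consists of $r\le n$, $L\ge\omega>0$, $H\ge0$ and a
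failure probability $p\in(0,1)$. With $\kappa=L/\omega$, define
\begin{gather*}
M=\lceil\log_2\kappa\rceil,\qquad q=\frac1{5M+7},\qquad
\mu=\Big(\frac{q\omega}{40}\Big)^2,\qquad \beta=\frac{8H}{\sqrt{q\mu}},\\
N=\lceil400\kappa q^{-3/2}\rceil,\qquad s=\min\{n,2400rN^2\},\qquad
K_i=1+q+5q(M-i)\quad(0\le i\le M).
\end{gather*}
Note that $q\le1/7$ and $1+q\le K_i\le2$. Let
$C_\le=\{X\succeq0:\tr X\le1\}$. For an affine model $\ell$ of $F$ and a center
$X$, we use the penalized Levenberg-Marquardt function
\begin{equation}\label{psi}
\psi(Y)=\|\ell(Y)\|^2+L^2\dist(Y,C_\le)^2+\frac{L^2}{s}(\tr Y-1)^2+\mu\|Y-X\|^2 .
\end{equation}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf LMM-LR}
\begin{description}
\item[Step 0.] Take $X_0\in C$ of rank at most $r$ and $R_0>0$. Set $j=l=0$.
\item[Step 1.] Set $R_j=q^jR_0$. If $R_j<\beta R_l^2$, set $l=j$. Define $\psi$
by \eqref{psi}, with $X=X_j$ and $\ell(Y)=F(X_l)+F'(X_l)(Y-X_l)$. Choose a
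projector $P=P_j$ of rank $r$ with $P_jX_j=X_j$. Set $i=0$.
\item[Step 2.] (Trial $i$.) Set $\rho_i=2^{i-M}\sqrt r\,R_j$ and $D_0=V_0=0$. For
$t=1,\dots,N$, with $\alpha_t=2/(t+1)$ and $a_t=t/(16L^2)$, compute
\begin{align*}
G_t&=\nabla\psi\big(X_j+(1-\alpha_t)D_{t-1}+\alpha_tV_{t-1}\big),\\
V_t&=\mathrm{CondG}(V_{t-1}-a_tG_t,\;R_j^2/N,\;\rho_i),\\
D_t&=(1-\alpha_t)D_{t-1}+\alpha_tV_t .
\end{align*}
Set $Y=X_j+D_N$. The trial \emph{succeeds} if $\psi(Y)\le\mu K_i^2R_j^2$.
\item[Step 3.] If the trial does not succeed, {\bf stop} with failure when $i=M$,
and otherwise increase $i$ by one and go to Step~2.
\item[Step 4.] Let $X_{j+1}$ be a point closest to $Y$ among the matrices of rank
at most $r$ in $C$. Increase $j$ by one and go to Step~1.
\end{description}
The $k$-th Lanczos call of the whole run uses $p'=p/(2k^2)$.
\end{minipage}}

\begin{remark}\label{rem:cost}
(i) One trial creates at most $2300rN^2$ matrices $vv^T$. Hence $Y$, the points
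at which $\nabla\psi$ is taken, and the differences $V_t-V_{t-1}$ have rank at
most $s$. They are kept in factored form.
(ii) We have $P_{C_\le}(Y)=(Y-\tau I)_+$ for some $\tau\ge0$, so this projection
is obtained from the factors of $Y$. So is $X_{j+1}$, by projecting the $r$
largest eigenvalues of $Y$ onto the simplex. Neither operation needs a product.
(iii) The matrix $G_t$ is never formed. Multiplying it by a vector costs one
product, and computing $\ell(X_j+V_t)$ costs $O(r)$ products plus one for each
update of $W$. Thus a trial costs $O(rN)$ products, plus the cost of at most
$N(2+2300N\rho_i^2/R_j^2)$ Lanczos calls.
\end{remark}

\subsection{Convergence and cost of the LMM-LR}\label{sec:conv}

The following assumptions are in force in this subsection.
\begin{itemize}
\item[\bf(A0)] There are $X_*\in C^*$ and $\delta\in(0,\infty]$ such that all
solutions in $C_\delta:=C\cap B(X_*,\delta)$ have rank at most $r$.
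\item[\bf(A1)] $F'$ is $H$-Lipschitz on $C_\delta$, and $\|F'(X)Z\|\le L\|Z\|$
for all $X\in C_\delta$ and all $Z\in\Sn$ of rank at most $s$.
\item[\bf(A2)] $\omega\dist(X,C^*)\le\|F(X)\|$ for all $X\in C_\delta$.
\item[\bf(A3)] $\dist(X_0,C^*)\le R_0$, \ $\|X_0-X_*\|+4R_0\le\delta$, \ and \
$\beta R_0\le1/2$.
\end{itemize}
Condition {\bf(A2)} is the constrained error bound \cite{KYF,BFHRS}. If $X_0$ is
close enough to $X_*$ and is not a solution, then {\bf(A3)} holds with
$R_0=\|F(X_0)\|/\omega$.

With probability at least $1-p$, every Lanczos call satisfies \eqref{lanczos}. We
work on this event. Call iteration $j$ \emph{regular} if
$\dist(X_j,C^*)\le R_j$ and $\|X_{t+1}-X_t\|\le3R_t$ for all $t<j$. In that case
$B(X_j,3R_j)\subset B(X_t,4R_t)$ for all $t\le j$. Also, $\beta R_l^2\le R_j$
after Step~1. Therefore $C\cap B(X_j,3R_j)\subset C_\delta$, and
\begin{equation}\label{model}
\|\ell(Y)-F(Y)\|\le8HR_l^2\le\sqrt{q\mu}\,R_j
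\qquad\text{for all }Y\in C\cap B(X_j,3R_j).
\end{equation}

The first lemma tells when a trial succeeds, and the second tells what a
successful trial achieves.

\begin{lemma}\label{lem:success}
In a regular iteration, trial $i$ succeeds whenever some $\bar X\in C^*$
satisfies $\|\bar X-X_j\|\le(K_i-q)R_j$ and $\|\bar X^\perp\|_*\le\rho_i$.
\end{lemma}
\begin{proof}
Write $R=R_j$, $\bar D=\bar X-X_j$, $\psi_t=\psi(X_j+D_t)$ and
$A_t=a_1+\dots+a_t$. Then $A_t=t(t+1)/(32L^2)$ and $\alpha_t=a_t/A_t$. The
function $\psi$ is convex, and by {\bf(A1)},
\[
\psi(Y+Z)\le\psi(Y)+\langle\nabla\psi(Y),Z\rangle+4L^2\|Z\|^2
\qquad\text{if }\operatorname{rank}Z\le s .
\]
Apply this at the point where $G_t$ is taken, with $Z=\alpha_t(V_t-V_{t-1})$.
Convexity and $4L^2\alpha_t^2A_t\le1/2$ give
\[
A_t\psi_t\le A_{t-1}\psi_{t-1}+a_t\psi(\bar X)
+a_t\langle G_t,V_t-\bar D\rangle+\tfrac12\|V_t-V_{t-1}\|^2 .
\]
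Since $\bar D^\perp=\bar X^\perp$, Proposition~\ref{prop:condg} yields
\[
a_t\langle G_t,V_t-\bar D\rangle\le\frac{R^2}N
+\tfrac12\big(\|V_{t-1}-\bar D\|^2-\|V_t-\bar D\|^2-\|V_t-V_{t-1}\|^2\big).
\]
Summing over $t$ and using $\|\bar D\|\le2R$, we get
$\psi_N\le\psi(\bar X)+96L^2R^2/N^2\le\psi(\bar X)+q\mu R^2$. By \eqref{model},
$\psi(\bar X)\le\mu R^2(q+(K_i-q)^2)$. Finally, $2q+(K_i-q)^2\le K_i^2$ because
$K_i\ge1+q$.
\end{proof}

\begin{lemma}\label{lem:round}
If trial $i$ succeeds in a regular iteration, then
\[
\dist(X_{j+1},C^*)\le qR_j,\qquad \|X_{j+1}-X_j\|\le(K_i+q/2)R_j .
\]
\end{lemma}
\begin{proof}
Write $R=R_j$, and let $\phi$ be the sum of the first three terms of $\psi(Y)$.
Success gives $\|Y-X_j\|\le K_iR$ and $\sqrt\phi\le q\omega R/20$. Let
$Y'=P_{C_\le}(Y)$. Choose a projector $Q$ of rank $s$ whose range contains that
of $Y$, and hence that of $Y'$. Then $Y''=Y'+(1-\tr Y')Q/s$ belongs to $C$, the
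matrix $Y''-Y$ has rank at most $s$, and
\[
\|Y''-Y\|\le2\|Y-Y'\|+\frac{|\tr Y-1|}{\sqrt s}
\le\frac{\sqrt{5\phi}}L\le\frac{q\omega R}{8L}.
\]
In particular $Y''\in B(X_j,3R)$. From {\bf(A1)} and \eqref{model},
$\|F(Y'')\|\le(\frac1{20}+\frac18+\frac1{40})q\omega R$. Then {\bf(A2)} gives
$\dist(Y,C^*)\le qR/2$. A solution closest to $Y$ lies in $B(X_j,3R)$, so it has
rank at most $r$. Hence $\|X_{j+1}-Y\|\le qR/2$, and both claims follow.
\end{proof}

The next lemma is the reason why the bound \eqref{answer} is a sum. Each term of
the series below can be of order $r$, and yet the whole series is of order $r$.

\begin{lemma}\label{lem:sum}
Let $\bar X\succeq0$ have rank at most $r$. Let $b_j>0$ satisfy
$b_{j+1}\le b_j/2$, and let $Q_j$ be orthogonal projectors with
$\|Q_j\bar X\|\le b_j$. Then
\[
\sum_{j\ge0}\Big(\frac{\tr(Q_j\bar X)}{b_j}\Big)^2\le96\,r .
\]
\end{lemma}
\begin{proof}
Let $(\lambda_i,u_i)$ be the orthonormal eigenpairs of $\bar X$ with
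$\lambda_i>0$, and put $S(\tau)=\sum_{\lambda_i\le\tau}\lambda_i$. The numbers
$w_{ij}=\|Q_ju_i\|^2\le1$ satisfy $\sum_i\lambda_i^2w_{ij}\le b_j^2$. Hence, for
every $\tau>0$,
\[
\tr(Q_j\bar X)=\sum_i\lambda_iw_{ij}\le S(\tau)+b_j^2/\tau .
\]
Let $x_j=\tr(Q_j\bar X)/b_j$, and discard the indices with $x_j=0$. The choice
$\tau_j=2b_j/x_j$ gives $S(\tau_j)\ge x_jb_j/2$, that is,
$x_j^2\le4S(\tau_j)/\tau_j$.

Group the indices by the integer $t$ for which $2^{t-1}<\tau_j\le2^t$. If $j_0$
is the first index of a group, then $x_j\le2\cdot2^{j_0-j}x_{j_0}$ in that group.
The group therefore contributes at most $6x_{j_0}^2\le48\cdot2^{-t}S(2^t)$. To
conclude, note that
$\sum_t2^{-t}S(2^t)=\sum_i\lambda_i\sum_{2^t\ge\lambda_i}2^{-t}\le2r$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:upper}
Assume {\bf(A0)}--{\bf(A3)}. With probability at least $1-p$, the LMM-LR never
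fails and the following statements hold.
\begin{itemize}
\item[(a)] The sequence $\{X_j\}$ converges to some $X_\infty\in C^*$, with
$\dist(X_j,C^*)\le R_j$ and $\|X_j-X_\infty\|\le3R_j$.
\item[(b)] Number the points at which $F$ and $F'$ are evaluated by
$k=0,1,\dots$. The $k$-th point is within $3R_02^{1-2^k}$ of $X_\infty$.
\item[(c)] For every $\epsilon\in(0,R_0/2]$, an iterate with $R_j\le\epsilon$ is
reached after
\[
O\Big(\big[r\kappa^2+r\kappa\log(R_0/\epsilon)\big]\,\log^3(2\kappa)\,
\log\frac{4n\kappa\log(R_0/\epsilon)}p\Big)
\]
products.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Iteration $0$ is regular. In a regular iteration, a solution $\bar X$ closest
to $X_j$ has rank at most $r$, so
\[
\|\bar X^\perp\|_*\le\sqrt r\,\|(\bar X-X_j)^\perp\|\le\sqrt r\,R_j=\rho_M .
\]
Since $K_M-q=1$, Lemma~\ref{lem:success} shows that some trial succeeds. By
Lemma~\ref{lem:round}, the next iteration is regular. Thus $\{X_j\}$ is a Cauchy
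sequence with a limit $X_\infty\in C^*\cap C_\delta$. If iteration $j$ ends with
trial $i$, then
\begin{equation}\label{limit}
\|X_\infty-X_j\|\le\Big(K_i+\frac q2+\frac{3q}{1-q}\Big)R_j
\le(K_i+4q)R_j\le3R_j .
\end{equation}

(b) Consecutive values $l<l'$ of the index $l$ satisfy
$\beta R_{l'}<(\beta R_l)^2$. Since $\beta R_0\le1/2$, the $k$-th value has
$R_l\le R_02^{1-2^k}$. Now use (a).

(c) Let $\nu_j=\tr((I-P_j)X_\infty)$. This is the nuclear norm of
$X_\infty^\perp$ in iteration $j$. Suppose that iteration $j$ ends with trial
$i\ge1$. As $K_i+4q=K_{i-1}-q$, \eqref{limit} shows that $X_\infty$ satisfies the
distance condition of Lemma~\ref{lem:success} for trial $i-1$. That trial did not
succeed, so $\rho_{i-1}<\nu_j$. (The lemma holds for all $\bar X$ at once, so it
does not matter that $X_\infty$ depends on later iterations.) In all cases,
$\rho_i\le\rho_0+2\nu_j$.

We have $\rho_0^2/R_j^2\le r/\kappa^2$, and the radii $\rho_i$ double. By
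Remark~\ref{rem:cost}, the number of Lanczos calls and of other products in
iteration $j$ is
\[
O\Big((M+1)rN+N^2\,\frac{\rho_0^2+\nu_j^2}{R_j^2}\Big)
=O\Big(\Big[r\kappa+\kappa^2\frac{\nu_j^2}{R_j^2}\Big]\log^3(2\kappa)\Big).
\]
Since $\|(I-P_j)X_\infty\|=\|(I-P_j)(X_\infty-X_j)\|\le3R_j$,
Lemma~\ref{lem:sum} gives $\sum_j\nu_j^2/R_j^2=O(r)$. There are
$O(\log(R_0/\epsilon))$ iterations, and the $k$-th Lanczos call costs
$O(\log(2nk/p))$ products. The bound follows.
\end{proof}

\begin{corollary}\label{cor:affine}
Let $F$ be affine, and let {\bf(A0)}--{\bf(A2)} hold with $\delta=\infty$. Then
Theorem~\ref{thm:upper} applies from every $X_0\in C$ of rank at most $r$, with
$R_0=\sqrt2$.
\end{corollary}
\begin{proof}
We may take $H=\beta=0$, and $C$ has diameter at most $\sqrt2$.
\end{proof}

\section{Optimality of the LMM-LR}\label{sec:lower}

Let $\mathcal P(n,m,r,\kappa)$ be the class of maps $F(X)=\cA X-b$ from $\Sn$ to
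$\R^m$ such that $\|\cA\|_\op\le1$, problem \eqref{prob} has a solution $X_*$ of
rank at most $r$, and
\[
\|X-X_*\|\le\kappa\|F(X)\|\qquad\text{for all }X\in C .
\]
Corollary~\ref{cor:affine} applies to this class. An \emph{algorithm with $T$
products} receives $n,m,r,\kappa$ and $b$. It performs at most $T$ adaptively
chosen operations \eqref{products} and returns a matrix $\widehat X\in\Sn$.
Computation and randomness are free. The algorithm \emph{has accuracy $\epsilon$}
if $\|\widehat X-X_*\|\le\epsilon$ with probability at least $2/3$ on every
member of the class. Our hard instances are random, so it is enough to analyze
deterministic algorithms.

We use the following standard facts.
\begin{itemize}
\item The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$,
lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$
\cite{DS}.
\item A nonzero polynomial $f\ge0$ of degree at most four in Gaussian variables
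satisfies $\PP(f\le t\,\E f)=O(t^{1/4})$ \cite{CW}.
\item Lipschitz functions of Gaussian vectors have Gaussian tails, and
$\E_\PP f\le\KL(\PP\|\mathbb Q)+\log\E_{\mathbb Q}e^f$ for any two laws
\cite{BLM}.
\end{itemize}

\subsection{Adaptive measurements of a Gaussian vector}

Let $G$ be a standard Gaussian vector in a Euclidean space, and let $\Pi$ be an
orthogonal projector. A deterministic procedure evaluates a bounded number of
adaptively chosen linear functionals of an unknown vector. Let $\PP_0$ and
$\PP_1$ be the laws of its record when the unknown vector is $G$ and $(I-\Pi)G$,
respectively. Let $\cU$ be the span of the functionals, and let $g$ be the
projection of the unknown vector onto $\cU$. Put
\[
K=P_\cU\Pi P_\cU,\qquad \Phi=\|Kg\|^2,\qquad
\mathcal G=\{\|K\|_\op\le1/4\}.
\]
All of these are determined by the record and $\Pi$.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
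\item[(a)] If $\mathcal G$ holds for every record, then
$\KL(\PP_1\|\PP_0)\le3\,\E_1\Phi$.
\item[(b)] The total variation distance between $\PP_0$ and $\PP_1$ is at most
$3\,(1-\E_0[1_{\mathcal G}e^{-\Phi}])^{1/4}$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that the functionals are orthonormal. For $a\in\{-1,1,2\}$, define
$\Lambda_a=0$ outside $\mathcal G$, and on $\mathcal G$ let
\[
\Lambda_a=\det(I-aK)^{-1/2}
\exp\big(-\tfrac12\langle g,((I-aK)^{-1}-I)g\rangle\big).
\]
Consider the following process. Each answer is drawn from the conditional normal
law given by the compression of $I-a\Pi$ to the functionals chosen so far. The
process halts if the next functional would make $\|K\|_\op>1/4$. Along a run in
$\mathcal G$, the conditional densities multiply to a joint normal density. Hence
the process has density $\Lambda_a$ on $\mathcal G$ with respect to $\PP_0$, and
$\E_0\Lambda_a\le1$. For $a=1$, the process agrees with $\PP_1$ on $\mathcal G$.

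An eigenvalue $x\in[0,1/4]$ of $K$, with corresponding coordinate $\gamma$ of
$g$, contributes $-\frac12\log(1-ax)-\frac12\gamma^2ax/(1-ax)$ to
$\log\Lambda_a$. Using $(1-x)^2\ge1-2x$, we obtain on $\mathcal G$ that
\[
2\log\Lambda_1-\log\Lambda_2\le3\Phi,\qquad
\log\Lambda_1+\log\Lambda_{-1}\ge-2\Phi .
\]

For (a), the first inequality gives
$\E_1\log\Lambda_1\le\E_1\log(\Lambda_2/\Lambda_1)+3\E_1\Phi$. The first term on
the right is at most $\log\E_0\Lambda_2\le0$.

For (b), put $\eta=1-\E_0[1_{\mathcal G}e^{-\Phi}]$. The second inequality gives
$\E_0(\sqrt{\Lambda_1}-\sqrt{\Lambda_{-1}})^2\le2\eta$. Since
\[
\sqrt{\Lambda_1}\ge(\Lambda_1\Lambda_{-1})^{1/4}
-\big|\sqrt{\Lambda_1}-\sqrt{\Lambda_{-1}}\big| ,
\]
the Hellinger affinity of $\PP_0$ and $\PP_1$ is at least
$1-\eta-\sqrt{2\eta}\ge1-3\sqrt\eta$. The total variation distance is therefore
at most $(6\sqrt\eta)^{1/2}$.
\end{proof}

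\subsection{The term $r\kappa^2$}

In this subsection $n\to\infty$, $\tau=(\log n)^{-c_0}$ for a large absolute
constant $c_0$, and $r,T\le\tau n$. We write $a\lesssim b$ if
$a\le(\log n)^cb$ for large $n$, where $c$ is an absolute constant that does not
depend on $c_0$. Thus $a\lesssim\tau$ implies $a=o(1)$ once $c_0$ is large
enough. An event holds \emph{with high probability} if its probability is
$1-o(1)$, uniformly in $r$ and in the algorithm.

\medskip\noindent{\bf The instance.}
Split $\{1,\dots,n\}$ into $h=\lceil\log n\rceil$ classes of nearly equal size,
and let $k=\binom h2$. This gives an orthogonal decomposition
$\Sn=E_0\oplus E_1\oplus\dots\oplus E_k$. Here $E_0$ consists of the block
diagonal matrices, and each other $E_j$ consists of the matrices supported on one
symmetric pair of off-diagonal blocks. Note that $\dim E_j\gtrsim n^2$.

Let $\xi_1,\dots,\xi_k$ be independent. Each $\xi_j$ is a standard Gaussian
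element of $E_j$ conditioned on the event
\[
\|\xi_j\|_\op\le\sqrt n,\qquad \|\xi_j\|^2\ge\tfrac12\dim E_j ,
\]
which has probability at least $1/2$. Put
\[
\theta=\frac1{2k\sqrt n},\qquad \Sigma_j=\theta\xi_j,\qquad
\Sigma=I+\Sigma_1+\dots+\Sigma_k .
\]
Then $\frac12I\preceq\Sigma\preceq\frac32I$ and $\|\Sigma_j\|\gtrsim\sqrt n$.
Given $\Sigma$, draw independent vectors $u_1,\dots,u_r\sim N(0,\Sigma)$, and set
\[
W=\sum_{t=1}^ru_tu_t^T,\qquad X_*=\frac W{\tr W},\qquad
\Delta_t=u_tu_t^T-\Sigma,\qquad \Delta=\sum_{t=1}^r\Delta_t=W-r\Sigma .
\]
Given $\Sigma$, the covariance operator of $\Delta_t$ on $\Sn$ lies between
$\frac12I$ and $\frac92I$.

The equations come in $k+1$ groups. Let $\cE_j=E_{j-1}\oplus E_j$ for
$1\le j\le k$, let $\cE_{k+1}=E_k$, and let $Q_j=P_{\cE_j}$. Define the
\emph{links} $\sigma_j=Q_j\Sigma$ for $j\le k$, and put $\sigma_{k+1}=0$. Let
$d=\dim\Sn$, and let $G_j:\cE_j\to\R^{4d}$ be standard Gaussian maps, independent
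of each other and of $(\Sigma,W)$. Let $\widetilde G_j$ be $G_j$ preceded by the
projection onto the orthogonal complement of
$\operatorname{span}\{\sigma_j,Q_jW\}$ in $\cE_j$. The instance is
\begin{equation}\label{instance}
F(X)=\frac1{6\sqrt d}\,
\big(\widetilde G_1Q_1X,\dots,\widetilde G_{k+1}Q_{k+1}X\big),\qquad
m=4d(k+1),\qquad b=0 .
\end{equation}
Clearly $F(X_*)=0$. The mean $r\Sigma$ of $W$ is annihilated by all groups except
the last one, and the chain of links serves to hide this discrepancy.

\begin{lemma}\label{lem:class}
With high probability, $\tr W\ge rn/2$,
\begin{equation}\label{nondeg}
\dist(P_{E_j}W,\R\Sigma_j)\gtrsim n\sqrt r\qquad(1\le j\le k),
\end{equation}
and \eqref{instance} belongs to $\mathcal P(n,m,r,\kappa)$ for some
$\kappa\lesssim\sqrt{n/r}$.
\end{lemma}
\begin{proof}
Condition on $\Sigma$. The trace of $W$ has mean $rn$ and variance $O(rn)$, and
$\E\|W\|^2=O(rn^2)$. The squared distance in \eqref{nondeg} is a polynomial of
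degree four in the $u_t$, with mean at least $r(\dim E_j-1)/2$. Apply the
inequality of \cite{CW} with $t=k^{-8}$, and take a union bound. With high
probability, we get $\tr W\ge rn/2$, $\|W\|\lesssim n\sqrt r$ and \eqref{nondeg}.
With high probability, all singular values of all $G_j$ also lie in
$[\sqrt d/2,4\sqrt d]$. Each $E_j$ is used by at most two groups, so the linear
map \eqref{instance} has operator norm at most $1$.

Let $\widehat\Sigma=\Sigma/\sqrt n$ and $\widehat W=W/(n\sqrt r)$. Both have norm
$\lesssim1$, and \eqref{nondeg} gives
\[
\|P_{E_j}(a\widehat\Sigma+a'\widehat W)\|\gtrsim|a|+|a'|
\qquad(1\le j\le k,\ a,a'\in\R).
\]
Take $X\in C$ and put $\eta=\|F(X)\|$. There are numbers $a_j,a_j'$, with
$a_{k+1}=0$, such that $\|Q_j(X-a_j\widehat\Sigma-a_j'\widehat W)\|\le12\eta$.
Groups $j$ and $j+1$ share $E_j$, so
$|a_j-a_{j+1}|+|a_j'-a_{j+1}'|\lesssim\eta$. Adding these estimates shows that
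$Z=X-a_{k+1}'\widehat W$ has norm $\lesssim\eta$. Since $\tr X=1$, we have
$X-X_*=Z-(\tr Z)X_*$. As $\|X_*\|\lesssim1/\sqrt r$, it follows that
$\|X-X_*\|\lesssim\sqrt{n/r}\,\eta$.
\end{proof}

\noindent{\bf What an algorithm sees.}
We help the algorithm by revealing, in each product, the contribution of every
group separately. For $0\le j\le k$, let $\PP^{(j)}$ be the joint law of $\Sigma$
and the record in the following auxiliary experiment. For $i\le j$, the map
$\widetilde G_i$ is replaced by $G_i$ preceded by the projection orthogonal to
$\sigma_i$. For $i>j$, it is replaced by $G_i$. Under $\PP^{(j)}$, the record is
independent of $(\Sigma_{j+1},\dots,\Sigma_k)$. When $W$ is needed, it is drawn
given $\Sigma$, independently of the record.

Let $V\subset\R^n$ be spanned by the restrictions to the $h$ classes of all the
vectors $u,v$ used in \eqref{products}. Let
$\cV=\operatorname{span}\{vz^T+zv^T:v\in V,\ z\in\R^n\}$. Then $\dim V\le hT$ and
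$Q_j\cV\subset\cV$ for all $j$. Moreover,
\begin{equation}\label{flat}
\dim\cV\lesssim\tau n^2,\qquad
\|P_\cV Z\|^2\le2\|P_VZ\|^2\lesssim\tau n\|Z\|_\op^2 .
\end{equation}

Fix a group. The functionals applied to it span a space of the form
\[
\cU=\R^{4d}\otimes S+\sum_ty_t\otimes\mathcal Z_t\subset\R^{4d}\otimes\cV ,
\]
where $\dim\mathcal Z_t\le n$, and $\dim S$ plus the number of terms in the sum
is at most $T$. The observed part $g\in\cU$ of the group is therefore a linear
map of rank at most $T$. Define the bilinear map
\[
\cB(x,x')=P_\cU(gx\otimes x'),\qquad x,x'\in\Sn ,
\]
and let $\|\cB\|$ be its Hilbert-Schmidt norm. The orthogonal complement of
$\R^{4d}\otimes S$ in $\cU$ has dimension at most $nT$. Hence
\begin{equation}\label{hs}
\|g\|^2\le\tau n\|g\|_\op^2,\qquad
\|\cB\|^2\le T\|g\|^2+nT\|g\|_\op^2\le2\tau n^2\|g\|_\op^2 .
\end{equation}
If $\xi$ is standard Gaussian in a subspace of $\Sn$, then $\cB(\xi,\xi)$ has
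mean of norm at most $\|g\|$ and variance at most $2\|\cB\|^2$. Thus
\begin{equation}\label{quad}
\E_\xi\|\cB(\xi,\xi)\|^2\le5\tau n^2\|g\|_\op^2 .
\end{equation}
For the projector $\Pi:G\mapsto Gx\otimes x/\|x\|^2$, the quantities of
Lemma~\ref{lem:gauss} satisfy
\begin{equation}\label{KPhi}
\|K\|_\op\le\frac{\|P_\cV x\|^2}{\|x\|^2},\qquad
\Phi=\frac{\|\cB(x,x)\|^2}{\|x\|^4}.
\end{equation}
Finally, suppose that the group is a standard Gaussian map $G$. Then $g$ is the
conditional expectation of $G$ given the record, and Jensen's inequality gives
$\E\exp(\|g\|_\op^2/4)\le\E\exp(\|G\|_\op^2/4)\le e^{O(n^2)}$. So there is an
absolute constant $c_1$ with
\begin{equation}\label{tail}
\E\big[e^{\|g\|_\op^2/8}\,1_{\{\|g\|_\op>c_1n\}}\big]\le e^{-n^2}.
\end{equation}

The next lemma shows that the last link cannot be detected.

\begin{lemma}\label{lem:chain}
$\KL(\PP^{(k)}\|\PP^{(k-1)})=o(1)$.
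\end{lemma}
\begin{proof}
Put $J_j=\KL(\PP^{(k)}\|\PP^{(j-1)})$ for $1\le j\le k$. Let $\Phi_i$ be the
quantity in \eqref{KPhi} for group $i$ and $x=\sigma_i$. We have
$\|\sigma_i\|\gtrsim\sqrt n$ and $\|\sigma_i\|_\op\le2$. By \eqref{flat} and
\eqref{KPhi}, $\|K\|_\op\lesssim\tau$ for every record.

Condition on $\Sigma$ and on the groups before $j$, and apply
Lemma~\ref{lem:gauss}(a) to the direct sum of the remaining groups. The operator
$K$ is block diagonal, since each functional involves a single group. Averaging
and using the convexity of relative entropy, we get
\begin{equation}\label{J}
J_j\le3\sum_{i=j}^k\E^{(k)}\Phi_i .
\end{equation}
Since $\Phi_i\le\|G_i\|^2$, this gives $J_1\le12kd^2$.

We claim that, for some $\alpha\lesssim\tau$,
\begin{equation}\label{expmom}
\E^{(j-2)}e^{\Phi_i/\alpha}\le9\qquad(2\le j\le i\le k).
\end{equation}
Under $\PP^{(j-2)}$, group $i$ is standard Gaussian, and $\sigma_i=\theta\xi$,
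where $\xi=\xi_{i-1}+\xi_i$ is independent of the record. The law of $\xi$ is the
standard Gaussian law on $\cE_i$ conditioned on an event of probability at least
$1/4$. On that event, $\|\xi\|\gtrsim n$ and $\xi$ belongs to
$\mathcal D=\{\|\xi\|_\op\le2\sqrt n\}$.

Fix a record with $\|g\|_\op\le c_1n$, and put $f(\xi)=\|\cB(\xi,\xi)\|$. We have
\[
\|\cB(x,x')\|\le\|g\|_\op\|P_\cV x\|\,\|P_\cV x'\| ,
\]
and $\|P_\cV\xi\|\lesssim n\sqrt\tau$ on $\mathcal D$ by \eqref{flat}. Hence $f$
is Lipschitz on $\mathcal D$ with a constant $\lesssim n^2\sqrt\tau$. By
\eqref{quad} and Markov's inequality, $f\lesssim n^2\sqrt\tau$ on a subset of
$\mathcal D$ of Gaussian measure at least $1/8$. Extend $f|_{\mathcal D}$ to a
function $\tilde f$ on $\cE_i$ with the same Lipschitz constant. Gaussian
concentration gives $\E\exp(\tilde f^2/\alpha')\le2$ for some
$\alpha'\lesssim n^4\tau$. Since $\Phi_i\lesssim f(\xi)^2/n^4$, the conditional
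expectation of $e^{\Phi_i/\alpha}$ is at most $8$ for a suitable
$\alpha\lesssim\tau$.

For every record, we also have $\Phi_i\lesssim\tau^2\|g\|_\op^2$. We may
therefore choose $\alpha\lesssim\tau$ so that $\Phi_i/\alpha\le\|g\|_\op^2/8$ as
well. By \eqref{tail}, the records with $\|g\|_\op>c_1n$ contribute at most $1$.
This proves \eqref{expmom}.

The entropy inequality and \eqref{expmom} give
$\E^{(k)}\Phi_i\le\alpha(J_{j-1}+3)$. By \eqref{J},
\[
J_j\le\gamma\,(J_{j-1}+3)\qquad(2\le j\le k),\qquad \gamma=3k\alpha=o(1).
\]
Consequently $J_k\le6\gamma+12kd^2\gamma^{k-1}=o(1)$, because $k$ is of order
$\log^2n$.
\end{proof}

\begin{lemma}\label{lem:plant}
The joint law of $\Sigma$, $W$ and the record for the instance \eqref{instance}
is at total variation distance $o(1)$ from their joint law under $\PP^{(k)}$.
\end{lemma}
\begin{proof}
Condition on $\Sigma$ and $W$. Let $\Pi_j$ project $\Sn$ onto the orthogonal
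complement of $\sigma_j$ in $\cE_j$. Under $\PP^{(k)}$, group $j$ is a standard
Gaussian map on the range of $\Pi_j$. The true instance is obtained from it by
projecting orthogonally to
\[
x_j=\Pi_jW=
\begin{cases}\Pi_j\Delta,&j\le k,\\ r\Sigma_k+\Pi_{k+1}\Delta,&j=k+1.\end{cases}
\]
We will apply Lemma~\ref{lem:gauss}(b) on these ranges. Accordingly, in group $j$
we replace $\cU$ by $(I\otimes\Pi_j)\cU$ and $\cV$ by $\Pi_j\cV$, and we redefine
$g$ and $\cB$. The structure of $\cU$ and the dimension bounds are unchanged, so
\eqref{hs}--\eqref{tail} remain valid. These objects depend only on $\Sigma$ and
the record. For $j=k+1$, they depend only on the record.

By \eqref{nondeg}, $\|x_j\|^2\gtrsim rn^2$ for all $j$ with high probability. In
view of \eqref{KPhi}, it suffices to prove that, with high probability under
$\PP^{(k)}$,
\begin{equation}\label{goal}
\|P_{\Pi_j\cV}\,x_j\|^2\lesssim\tau rn^2,\qquad
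\|\cB(x_j,x_j)\|^2\lesssim\tau r^2n^4\qquad(1\le j\le k+1).
\end{equation}
Indeed, the direct sum of the groups then has $\|K\|_\op=o(1)$ and $\Phi=o(1)$
with high probability. Lemma~\ref{lem:gauss}(b), averaged over $\Sigma$ and $W$
with Jensen's inequality, gives the result.

We bound second moments. Markov's inequality, with a loss of a factor $k^2$, then
allows a union bound over the groups. By \eqref{tail}, we may assume that
$\|g\|_\op\le c_1n$. Then $\|\cB\|^2=O(\tau n^4)$ and $\|g\|^2=O(\tau n^3)$.

For the first part of \eqref{goal}, the covariance bound gives
$\E\|P_{\Pi_j\cV}\Delta\|^2\le5r\dim\cV\lesssim\tau rn^2$. When $j=k+1$, the
additional term satisfies $r^2\|P_\cV\Sigma_k\|^2\lesssim\tau r^2n$ by
\eqref{flat}.

For the second part, condition on $\Sigma$ and the record. The terms
$\cB(\Delta_t,\Delta_{t'})+\cB(\Delta_{t'},\Delta_t)$ with $t<t'$ are centered
and uncorrelated, and each has second moment $O(\|\cB\|^2)$. For the diagonal
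terms, Wick's formula gives, for every $A\in\Sn$,
\[
\langle A,\Delta_t\rangle\Delta_t
=\mathcal H_t(A)+2\Sigma A\Delta_t+2\Delta_tA\Sigma+2\Sigma A\Sigma .
\]
Here $\mathcal H_t$ is the Wick-ordered tensor $u_t^{\otimes4}$, whose covariance
operator has norm at most $24\|\Sigma\|_\op^4$. Its contribution to
$\E\|\cB(\Delta_t,\Delta_t)\|^2$ is $O(\|\cB\|^2)$. For the other three terms, we
drop the projection $P_\cU$ and sum over the rows $A$ of $g$. Since
$\E\Delta_t^2=(\tr\Sigma)\Sigma+\Sigma^2\preceq O(n)I$, they contribute
$O(n\|g\|^2)$. Altogether,
\begin{equation}\label{DD}
\E\|\cB(\Delta,\Delta)\|^2=O\big(r^2(\|\cB\|^2+n\|g\|^2)\big)=O(\tau r^2n^4).
\end{equation}
For $j\le k$, we have $\cB(x_j,x_j)=\cB(\Delta,\Delta)$, and \eqref{goal}
follows.

For $j=k+1$, Lemma~\ref{lem:chain} and Pinsker's inequality allow us to work
under $\PP^{(k-1)}$. The estimate \eqref{DD} still holds. Now $\Sigma_k$ is
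independent of the record, and its density is at most twice that of a centered
Gaussian with covariance $\theta^2I$, where $\theta^2\le1/n$. Hence
\[
r^2\,\E\big(\|\cB(\Sigma_k,\Delta)\|^2+\|\cB(\Delta,\Sigma_k)\|^2\big)
=O(r^3\theta^2\|\cB\|^2)=O(\tau r^3n^3).
\]
By \eqref{quad}, $r^4\,\E\|\cB(\Sigma_k,\Sigma_k)\|^2=O(\tau r^4n^2)$. As
$r\le n$, both quantities are $O(\tau r^2n^4)$, which completes the proof of
\eqref{goal}.
\end{proof}

\begin{proposition}\label{prop:first}
There are absolute constants $c_0$ and $n_0$ with the following property. Let
$n\ge n_0$, $r\le n/\log^{c_0}n$ and $\kappa\ge\sqrt{n/r}\,\log^{c_0}n$, and let
$m$ be as in \eqref{instance}. Then no algorithm with at most $n/\log^{c_0}n$
products has accuracy $1/(2\sqrt r)$ on $\mathcal P(n,m,r,\kappa)$.
\end{proposition}
\begin{proof}
We have $\|X_*\|\ge1/\sqrt r$. If $\|\widehat X-X_*\|\le1/(2\sqrt r)$ and
$\tr W\ge rn/2$, then $\widehat X\ne0$ and
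\[
\big\langle\widehat X/\|\widehat X\|,W\big\rangle\ge\|W\|/2\ge n\sqrt r/4 .
\]
Under $\PP^{(k)}$, the output is independent of $W$ given $\Sigma$. The left side
then has second moment $O(r^2n)=o(rn^2)$. So the algorithm succeeds with
probability $o(1)$ under $\PP^{(k)}$. By Lemma~\ref{lem:plant}, the same is true
on the instance \eqref{instance}. By Lemma~\ref{lem:class}, this instance belongs
to the class with high probability.
\end{proof}

\subsection{The term $r\kappa\log(1/\epsilon)$}

For this term we embed a linear system with $r$ right-hand sides in
\eqref{prob}. The proof combines a random rotation, as in \cite{CDLLN,DEM}, with
a determinant potential in the spirit of \cite{SER}.

\begin{proposition}\label{prop:second}
Let $\kappa\ge30$ and $0<\epsilon\le(r\kappa)^{-2}$. There are $n$ and $m$,
polynomial in $r\kappa\log(1/\epsilon)$, such that no algorithm with
$T=\lfloor r\kappa\log(1/\epsilon)/200\rfloor$ products has accuracy $\epsilon$
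on $\mathcal P(n,m,r,\kappa)$.
\end{proposition}
\begin{proof}
Put $T'=2T+r$, $h=T'+1$, $d=100rhT'$ and $\zeta=1-15/\kappa$. Let $S$ be the
lower shift on $\R^h$, and let $J=I-\zeta S$. The singular values of $J$ lie in
$[15/\kappa,2]$. Let $U$ consist of the first $r$ columns of $I_d$, and put
$\nu=1/\|J^{-1}e_1\|$, so that $\sqrt{1-\zeta^2}\le\nu\le1$. For a Haar
distributed orthogonal matrix $O$ of order $hd$, define
\[
B=O^T(J\otimes I_d)O,\qquad Y=\nu\,O^T(e_1\otimes U),\qquad Z=B^{-1}Y .
\]
Then $Z^TZ=I_r$. With $n=r+hd$ and matrices written in block form, consider
\[
F(X)=\frac13\Big(X_{11}-\frac{I_r}{2r},\ \ [\,-Y\ \ B\,]X\Big),\qquad
X_*=\frac1{2r}\begin{pmatrix}I_r\\ Z\end{pmatrix}
\begin{pmatrix}I_r\\ Z\end{pmatrix}^{T}.
\]
The linear part of $F$ has operator norm at most $1$. For $D=X-X_*$, we have
\[
[\,-Y\ \ B\,]X=B\,[\,D_{21}-ZD_{11}\ \ \ D_{22}-ZD_{12}\,].
\]
Solving successively for $D_{11}$, $D_{21}$ and $D_{22}$ gives
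$\|D\|\le\kappa\|F(X)\|$. So $F$ belongs to the class.

We reveal $Y$ for free. Each product can then be simulated by two queries
$v\mapsto(Bv,B^Tv)$. At the end we also query the $r$ columns of
$\widehat Z=2r\widehat X_{21}$. Let $v_1,\dots,v_{T'}$ be all the queries.

Generate $O$ gradually, fixing it only on the span of the columns of $Y$ and of
the queries and answers seen so far. Given this information, $O$ is uniform among
its orthogonal extensions. The image of the new component of $v_t$ can thus be
generated by projecting and normalizing a fresh standard Gaussian vector
$\gamma_t\in\R^h\otimes\R^d$. Hence $Ov_t$ lies in the span of $\gamma_t$, the
columns of $OY$, and the images under $O$ of the earlier queries and answers.

View the $\gamma_t$ as $h\times d$ matrices. Their rows span a uniformly random
subspace $\mathcal R\subset\R^d$ of dimension $hT'$. By Markov's inequality,
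$\|P_{\mathcal R}U\|\le1/2$ with probability at least $0.96$. In that case, the
pseudoinverse $\pi$ of $(I-P_{\mathcal R})U$ satisfies $\pi U=I_r$,
$\pi\mathcal R=\{0\}$ and $\|\pi\|_\op\le2$. If the algorithm has accuracy
$\epsilon$, there is an outcome in which this holds and
$\|\widehat Z-Z\|\le2r\epsilon$. Fix such an outcome.

The map $(I\otimes\pi)$ annihilates all $\gamma_t$ and commutes with $S$ and
$S^T$. Identify $\R^h\otimes\R^r$ with the $\R^r$-valued polynomials of degree
less than $h$ in a variable $z$. Put
\[
p_t=(I\otimes\pi)Ov_t,\qquad \cW_t=\operatorname{span}\{p_1,\dots,p_t\},\qquad
\cK_t=\R^r\oplus z\cW_t .
\]
By induction, $p_t\in\cK_{t-1}$. Indeed, this inclusion gives $\deg p_t<t$,
$Sp_t=zp_t\in\cK_t$ and $S^Tp_t\in\cW_{t-1}\subset\cK_t$. So the images of the
query $v_t$ and of its answers lie in $\cK_t$.

For a subspace $\cW$, let $\Gamma(\cW)=\sum p(1/\zeta)p(1/\zeta)^T$, where $p$
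runs over an orthonormal basis of $\cW$. Then
$\Gamma(\cK_t)=I+\zeta^{-2}\Gamma(\cW_t)$. Put
$\Psi_t=I+(\zeta^{-2}-1)\Gamma(\cW_t)$. The difference
$\Gamma(\cW_t)-\Gamma(\cW_{t-1})$ is positive semidefinite and has rank at most
one. It is bounded above by $\Gamma(\cK_{t-1})-\Gamma(\cW_{t-1})=\Psi_{t-1}$.
Hence $\det\Psi_t\le\zeta^{-2}\det\Psi_{t-1}$, and
\[
\det\Gamma(\cK_{T'})\le(1-\zeta^2)^{-r}\det\Psi_{T'}
\le(1-\zeta^2)^{-r}\zeta^{-2T'} .
\]

On the other hand, the columns of $(I\otimes\pi)O(Y-B\widehat Z)/\nu$ belong to
$\cK_{T'}$. This matrix has norm at most $8r\epsilon/\nu$. Its value at
$z=1/\zeta$ is $I_r$, because $J$ acts on each $p_t$ as multiplication by
$1-\zeta z$. Thus $\Gamma(\cK_{T'})\succeq(\nu/(8r\epsilon))^2I$. Comparing the
two estimates gives
\[
\frac{30}\kappa\,T'\ge T'\log\frac1\zeta\ge r\log\frac{1-\zeta}{8r\epsilon}
\ge\frac r2\log\frac1\epsilon .
\]
Since $\kappa\log(1/\epsilon)\ge200$, we also have
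$T'\le3r\kappa\log(1/\epsilon)/200$. This is a contradiction.
\end{proof}

Combining the two propositions gives the main result of this section.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. For all
$r\ge1$, $\kappa\ge30$ and $0<\epsilon\le(r\kappa)^{-2}$, there are $n$ and $m$,
polynomial in $r\kappa\log(1/\epsilon)$, such that every randomized algorithm
with accuracy $\epsilon$ on $\mathcal P(n,m,r,\kappa)$ needs at least
\[
c\Big(\frac{r\kappa^2}{\log^{c'}(r\kappa)}+r\kappa\log\frac1\epsilon\Big)
\]
products.
\end{theorem}
\begin{proof}
It suffices to obtain each term separately, and then to use the dimensions that
belong to the larger one. Proposition~\ref{prop:second} gives the second term.

Put $\Xi=r\kappa^2$. If $\Xi$ is bounded by an absolute constant, or if
$\kappa^2<2\log^{3c_0}\Xi$, then $\Xi/\log^{3c_0}\Xi=O(r)$ and the second term
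already dominates. Otherwise, take $n=\lfloor\Xi/\log^{2c_0}\Xi\rfloor$. The
hypotheses of Proposition~\ref{prop:first} hold, and $\epsilon\le1/(2\sqrt r)$.
Hence at least $\Xi/(2\log^{3c_0}\Xi)$ products are needed.
\end{proof}

\section{Final remarks}\label{sec:final}

Under the constrained error bound, and when the solutions have rank at most $r$,
Theorems~\ref{thm:upper} and~\ref{thm:lower} identify
$r\kappa^2+r\kappa\log(1/\epsilon)$ as the worst-case matrix-vector complexity of
\eqref{prob}, up to logarithmic factors. Restarted accelerated gradient methods
with exact projections need $O(\kappa\log(1/\epsilon))$ iterations. The second
term amounts to $r$ products for each of those iterations. The first term is the
price of giving up full spectral decompositions, and it is paid only once, however
many scales the eigenvalues of the solution occupy.

The results have several limits. Assumption {\bf(A0)} bounds the rank of all
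nearby solutions. It does not cover underdetermined systems that have one
low-rank solution among others of high rank, which may be the case in the
experiments of \cite{GGO}. The method needs $r$, $L$, $\omega$ and $H$ as input,
and for nonlinear maps the guarantee is local. Only products are counted; the
remaining work consists of operations on vectors in $\R^m$ and on factors with
$n$ rows and $\widetilde O(r\kappa^2)$ columns. We have not optimized the
logarithmic factors or the numerical constants, and we have not tested the method
numerically.

\end{document}
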